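# Beyond Rate Double Robustness: Minimax Rates and Efficiency Bounds for Polynomial Dose-Response Models with Additive Treatment Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Debiased estimators of treatment effects usually require the product of two nuisance errors to be smaller than $N^{-1/2}$. We determine what replaces this requirement for a continuous treatment under two structural assumptions. The treatment is a function of the confounders plus independent noise with a regular density, and the conditional mean response is a polynomial in the dose whose coefficients are arbitrary bounded functions of the confounders. The answer depends on the *Stein order* $\kappa$, the least order of a certain differential equation solved by the noise density. It is one for Gaussian noise, infinite for logistic noise, and can be any positive integer. If the treatment and outcome learners have polynomially small errors $\epsilon_m$ and $\epsilon_\mu$, the first in a sufficiently high $L_q$ norm, the minimax rate for the average dose-response coefficients is $N^{-1/2}+\epsilon_\mu\epsilon_m^{\kappa}$. It is attained by weights that balance derivatives and do not use the noise density. In the $\sqrt N$ regime, away from transition points, we find the exact minimax variance. It is a step function of the learning rates and can strictly exceed the usual efficiency bound. Over Hölder classes in dimension $d$, with a covariate density bounded above and below, the threshold for $\sqrt N$ estimation is $s_\mu+\kappa s_m=d/2$.

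## 1 Introduction

Observational studies identify causal effects by adjusting for confounders, and the adjustment becomes harder as more confounders are included. The general treatment model of Ai et al. (2021) expresses it through a weighting function, for discrete and continuous treatments alike. Estimating that function nonparametrically exposes the analysis to the curse of dimensionality.

Debiased machine learning reduces this difficulty (Chernozhukov et al., 2018). For general treatment models, Wu, Wang, Huang and Zhang (2025) calibrate neural network weights on a fitted outcome regression. Their estimator is efficient when the two nuisance errors have a product of order $o(N^{-1/2})$, a property called rate double robustness. At least one learner must then converge faster than $N^{-1/4}$, which is demanding in high dimension.

For binary treatments the product cannot be improved if the learners are treated as black boxes (Balakrishnan et al., 2023; Jin and Syrgkanis, 2024). Further structure helps. Higher-order influence functions exploit smoothness, and the $\sqrt N$ threshold is a total smoothness of half the dimension (Robins et al., 2008, 2009). Zhang, Liu and Zhang (2026) develop such estimators for general treatment models. Gu et al. (2026) balance adversarially over the class used by one learner and obtain a remainder quadratic in its stochastic error.

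For continuous treatments, the closest work concerns the partially linear model, in which the effect is linear and the same for everyone. Mackey, Syrgkanis and Zadik (2018) found that second-order orthogonality is possible exactly when the treatment noise is non-Gaussian. Jin, Mackey and Syrgkanis (2025) proved black-box lower bounds for binary and Gaussian treatments. For independent non-Gaussian noise they built estimators of higher order from cumulants. General constructions of higher-order orthogonal moments are given by Bonhomme, Jochmans and Weidner (2024) and Bonhomme et al. (2026).

These results leave two questions. What is the best rate when the effect is heterogeneous and nonlinear? If $\sqrt N$ estimation survives the failure of the product condition, what is the best variance?

This paper answers both for treatments with independent additive noise and conditional mean responses that are polynomial in the dose. Under regularity conditions on the noise and polynomial learning rates, the minimax rate is
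$$N^{-1/2}+\epsilon_\mu\epsilon_m^{\kappa},$$
where $\kappa$ is the Stein order of the noise (Theorem 1). Non-Gaussianity alone no longer decides the matter. Some non-Gaussian laws have $\kappa=1$, and every finite order occurs. For logistic noise $\kappa=\infty$. Then any polynomial rate for the treatment regression, in a sufficiently high $L_q$ norm, gives $\sqrt N$-consistency with no outcome model at all. The estimator, which we call derivative balancing weighting (DBW), solves one ridge problem.

The second contribution is an efficiency theory beyond the product condition (Theorem 2). If $\epsilon_\mu\epsilon_m^{k}\ll N^{-1/2}\ll\epsilon_\mu\epsilon_m^{k-1}$, both errors are polynomially small and $k\le\kappa$, the minimax variance is an explicit matrix $V_k$. The matrix $V_1$ is the usual bound, and $V_1\preceq V_2\preceq\cdots$. Slow learning is thus paid for in variance until $k$ exceeds $\kappa$, and in rate afterwards. The third contribution is the threshold $s_\mu+\kappa s_m=d/2$ for Hölder classes (Theorem 3), in which the smoothness of the treatment regression counts $\kappa$ times.

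The results concern squared loss and do not cover quantile effects. They hold for each fixed noise law, with constants that depend on it.

Section 2 gives the model, Section 3 the estimator, and Section 4 the main theorems. Section 5 treats inference. All proofs are in the Appendix.

**Notation.** $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|\cdot\|_{P,q}$ is the $L_q(P)$ norm, and $\|\cdot\|_f$ is the $L_2$ norm under a density $f$. The sample mean is $\mathbb P_N$ and the identity matrix is $\mathbf I$. A superscript $(i)$ denotes an $i$-th derivative. Positive constants $c,C$ may change from line to line and do not depend on $N$ or on the law within the class considered.

## 2 Settings and Objective

We observe $N$ independent copies of $(Y,T,X)$, with $X\in[0,1]^d$, $T\in\mathbb R$ and $Y=Y^*(T)$. Fix $p\ge1$, $\sigma>0$ and $M\ge8$, and put $b(t)=(1,t,\dots,t^p)^\top$.

**Assumption 1.** For all $t$, $Y^*(t)\perp T\mid X$. Moreover:

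(a) $T=m_0(X)+\eta$, where $\eta$ is independent of $X$ and has mean zero and density $f$.

(b) $\mathbb E[Y^*(t)\mid X]=b(t)^\top\theta_0(X)$.

(c) $|m_0|\le M$ and $\|\theta_0\|\le M$. The error $\varepsilon=Y-b(T)^\top\theta_0(X)$ satisfies $\mathbb E[\varepsilon^2\mid T,X]\le\sigma^2$ and $\mathbb E[\exp(|\varepsilon|/\sigma)\mid T,X]\le M$.

**Assumption 2.** The density $f$ is positive, infinitely differentiable and has all moments. Each function $\ell_i=(-1)^if^{(i)}/f$ grows at most polynomially.

The average dose-response function is $\mathbb E[Y^*(t)]=b(t)^\top\beta^*$, where
$$\beta^*=\mathbb E[\theta_0(X)].$$
This is the parameter of the general treatment model with squared loss. With Gaussian noise, Assumption 1(a) is the familiar normal model for the generalized propensity score (Hirano and Imbens, 2004), with an unrestricted mean function.

### 2.1 Problem

Let $\hat m$ and $\hat\theta$ be fits obtained from an independent sample. We condition on that sample, so they are deterministic functions that may depend on $N$. We take them to be bounded by $M/2$.

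Fix $\zeta_m>0$ and $0\le\zeta_\mu<1/2$. Put $\epsilon_m=N^{-\zeta_m}$, $\epsilon_\mu=N^{-\zeta_\mu}$ and
$$k=\min\{j\ge1:\ \zeta_\mu+j\zeta_m\ge1/2\}.$$

**Assumption 3.** $\|\hat m-m_0\|_{P,2k}\le M\epsilon_m$ and $\|\hat\theta-\theta_0\|_{P,2}\le M\epsilon_\mu$.

For a given $f$, let $\mathcal P_N$ be the class of laws satisfying Assumptions 1 and 3. The law of $X$ is unrestricted. The case $k=1$ is the usual product condition in $L_2$. Taking $\zeta_\mu=0$ and $\hat\theta=0$ corresponds to having no outcome model.

Write $\delta=m_0-\hat m$ and $R=T-\hat m(X)=\eta+\delta(X)$. Define the matrix $S(a)$ by $b(t-a)=S(a)^\top b(t)$, so that $S(a)^{-1}=S(-a)$. For a smooth, compactly supported weight $w:\mathbb R\to\mathbb R^{p+1}$, let
$$G_w=\hat\theta(X)+S(\hat m(X))\,w(R)\,\{Y-b(T)^\top\hat\theta(X)\}.$$
Since $b(T)^\top=b(R)^\top S(-\hat m(X))$, conditioning on $X$ gives
$$\mathbb E G_w-\beta^*=\mathbb E\big[S(\hat m)H_w(\delta)S(-\hat m)(\theta_0-\hat\theta)\big],\qquad H_w(u)=\mathbb E[(wb^\top)(\eta+u)]-\mathbf I. \tag{2.1}$$
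The bias is therefore small when $H_w$ is flat at zero. Integration by parts yields
$$H_w^{(i)}(0)=\mathbb E[w(\eta)b(\eta)^\top\ell_i(\eta)]-1(i=0)\,\mathbf I. \tag{2.2}$$
The obstacle to making these matrices vanish is a linear relation among the functions $r^j\ell_i(r)$.

**Definition 1.** The *Stein order* $\kappa$ is the least $n\ge1$ for which there are polynomials $P_0\ne0,P_1,\dots,P_n$ of degree at most $p$ such that
$$\sum_{i=0}^nP_i\,\ell_i\equiv0. \tag{2.3}$$
If there is no such $n$, then $\kappa=\infty$.

Equation (2.3) is a differential equation for $f$. It is equivalent to the Stein identity $\mathbb E\sum_i(P_i\phi)^{(i)}(\eta)=0$ for all $\phi\in C_c^\infty(\mathbb R)$. See Gaunt et al. (2019) for Stein operators with polynomial coefficients.

**Proposition 1.** Let $f$ satisfy Assumption 2.

(a) $\kappa=1$ if and only if $f'/f$ is a ratio of polynomials of degree at most $p$. For $p=1$ this means that $f$ is Gaussian.

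(b) For a mixture of $n$ distinct Gaussian densities, $\kappa\ge n$, with equality if $p\ge n(n+1)/2$.

(c) For the logistic density $f_{\rm L}$, $\kappa=\infty$ for every $p$.

(d) For all but countably many $a\in(0,1)$, the density $(1-a)f+af_{\rm L}$ has $\kappa=\infty$ for every $p$.

| Noise | Degree | $\kappa$ | Minimax rate |
|---|---|---|---|
| Gaussian | $p\ge1$ | $1$ | $N^{-1/2}+\epsilon_\mu\epsilon_m$ |
| $f\propto\exp(-r^4)$ | $p\ge3$ | $1$ | $N^{-1/2}+\epsilon_\mu\epsilon_m$ |
| Mixture of $n$ Gaussians | $p\ge n(n+1)/2$ | $n$ | $N^{-1/2}+\epsilon_\mu\epsilon_m^n$ |
| Logistic | $p\ge1$ | $\infty$ | $N^{-1/2}$ |

*Table 1: Stein orders and the rates given by Theorem 1 when $\zeta_\mu>0$.*

## 3 Estimation Method

### 3.1 Exactly Balanced Weights

Call $w\in L_2(f)$ *balanced of order $n$* if the right side of (2.2) vanishes for $0\le i<n$. Let $\tilde b_n$ be the residual of $b$ after projection in $L_2(f)$ on
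$$\mathcal N_n=\operatorname{span}\{r^j\ell_i(r):\ 1\le i<n,\ 0\le j\le p\},$$
and put $\Sigma_n=\mathbb E[\tilde b_n(\eta)\tilde b_n(\eta)^\top]$. This matrix is singular exactly when $\mathcal N_n$ contains a nonzero polynomial of degree at most $p$, that is, when $n>\kappa$. For finite $n\le\kappa$, the weight
$$w_n=\Sigma_n^{-1}\tilde b_n$$
is balanced of order $n$ and has second moment matrix $\Sigma_n^{-1}$. Projecting out higher-order scores in this way is an idea of Waterman and Lindsay (1996), also used by Bonhomme, Jochmans and Weidner (2024).

Fix linearly independent $\phi_1,\phi_2,\ldots\in C_c^\infty(\mathbb R)$ whose span is uniformly dense among the continuous functions vanishing at infinity. Let $\phi=(\phi_1,\dots,\phi_J)^\top$ and $\mathcal W_J=\{\Lambda\phi:\Lambda\in\mathbb R^{(p+1)\times J}\}$. For $w=\Lambda\phi$, write $|w|=\|\Lambda\|$.

**Lemma 1.** Under Assumption 2, let $n\le\kappa$ be finite. For all large $J$, $\mathcal W_J$ contains a weight balanced of order $n$. The one of least $L_2(f)$ norm, denoted $w_{n,J}$, converges to $w_n$ in $L_2(f)$ as $J\to\infty$.

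### 3.2 Debiasing by Derivative Balancing

The weights above depend on $f$, and we observe only the contaminated residuals $R=\eta+\delta(X)$. Substituting their law for $f$ might seem to introduce an error of order $\epsilon_m$. However, independence gives the exact identity
$$B_i(w):=\mathbb E[(wb^\top)^{(i)}(R)]-1(i=0)\,\mathbf I=\mathbb E[H_w^{(i)}(\delta(X))].$$
If a function and its first $k-1$ derivatives all have mean zero under a law concentrated near the origin, the function is small to order $k$ there (Lemma 2). It is therefore enough to balance derivatives under the law of the *observed* residuals. An imbalance in the $i$-th derivative contributes to the bias with the factor $\epsilon_\mu\epsilon_m^i$, and we penalize it accordingly.

### 3.3 Full DBW Algorithm

**Algorithm 1.**

1. Compute the residuals $R$ and the imbalances $\hat B_i(w)=\mathbb P_N(wb^\top)^{(i)}(R)-1(i=0)\,\mathbf I$.
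2. Solve
$$\hat w=\arg\min_{w\in\mathcal W_J}\ \mathbb P_N\|w(R)\|^2+N D(w)^2,\qquad D(w)^2=\epsilon_\mu^2\sum_{i=0}^{k-1}\epsilon_m^{2i}\|\hat B_i(w)\|^2. \tag{3.1}$$
Set $\hat w=0$ if $\mathbb P_N(\phi\phi^\top)(R)$ is not positive definite.
3. Let $\hat\beta$ be the projection of $\mathbb P_NG_{\hat w}$ on the ball $\{\|\beta\|\le2M\}$.

**Remark 1.** The algorithm uses neither $f$ nor $\kappa$, although how large $J$ must be depends on $f$. As in Wu et al. (2025), debiasing is achieved through a small set of balance conditions. The trade-off in (3.1) follows the minimax linear approach of Hirshberg and Wager (2021). The new ingredient is the choice of derivatives as the quantities to balance.

## 4 Large Sample Properties

### 4.1 Minimax Rates

**Theorem 1.** Let $f$ satisfy Assumption 2 and put $\rho_N=N^{-\min\{1/2,\ \zeta_\mu+\kappa\zeta_m\}}$.

(a) For every sufficiently large fixed $J$,
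$$\sup_{P\in\mathcal P_N}\mathbb E_P\|\hat\beta-\beta^*\|^2\le C\rho_N^2.$$

(b) If $\zeta_\mu>0$, then for all large $N$,
$$\inf_{\check\beta}\sup_{P\in\mathcal P_N}\mathbb E_P\|\check\beta-\beta^*\|^2\ge c\rho_N^2.$$
The infimum is over all estimators, including those that know $f$.

The lower bounds in Theorems 1 and 2 hold for every sequence of fits allowed in Section 2.1. They remain true if both errors in Assumption 3 are measured in the supremum norm.

### 4.2 Asymptotic Distribution and Efficiency

For $k\le\kappa$, define
$$V_k(P)=\operatorname{Var}\{\theta_0(X)\}+\sigma^2\,\mathbb E\big[S(m_0(X))\,\Sigma_k^{-1}S(m_0(X))^\top\big].$$

**Theorem 2.** Let $f$ satisfy Assumption 2. Suppose that $\zeta_\mu>0$, $\zeta_\mu+k\zeta_m>1/2$ and $k\le\kappa$.

(a) For every sufficiently large fixed $J$, uniformly over $\mathcal P_N$,
$$\hat\beta-\beta^*=\mathbb P_N\psi+o_P(N^{-1/2}),\qquad \psi=\theta_0(X)-\beta^*+S(m_0(X))\,w_{k,J}(\eta)\,\varepsilon.$$

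(b) For every $\nu\ne0$,
$$\lim_{N\to\infty}\ \inf_{\check\beta}\ \sup_{P\in\mathcal P_N}\frac{N\,\mathbb E_P\{\nu^\top(\check\beta-\beta^*)\}^2}{\nu^\top V_k(P)\nu}=1.$$
The DBW estimator attains this limit if $J\to\infty$ sufficiently slowly.

The matrix $V_1$ has the form of the semiparametric bound for average regression coefficients under constant conditional variance (compare Graham and Pinto, 2022). Since the spaces $\mathcal N_k$ increase, so do the matrices $V_k$. Part (b) says that no estimator avoids this increase. It also shows that knowing $f$ does not lower the asymptotic minimax variance.

**Remark 2.** Let $p=1$, let $f$ be symmetric and non-Gaussian with Fisher information $\mathcal I=\mathbb E\ell_1(\eta)^2$, and let $\nu=(0,1)^\top$ select the slope. Parity and $\mathbb E[\eta\ell_1(\eta)]=1$ give
$$\nu^\top V_1\nu=\operatorname{Var}(\nu^\top\theta_0)+\frac{\sigma^2}{\mathbb E\eta^2},\qquad \nu^\top V_2\nu=\operatorname{Var}(\nu^\top\theta_0)+\frac{\sigma^2}{\mathbb E\eta^2-1/\mathcal I}.$$
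At the second step, the useful variation in the treatment is only the excess of its variance over the Cramér–Rao bound. The cost can be large. For standard logistic noise the coefficient of $\sigma^2$ rises from $3/\pi^2\approx0.30$ to $3/(\pi^2-9)\approx3.45$.

### 4.3 The Smoothness Threshold

We now drop the given fits. Let $\mathcal H(s_m,s_\mu)$ consist of the laws satisfying Assumption 1 with noise density $f$ such that:

- $X$ has a density with values in $[1/M,M]$;
- $m_0$ lies in the Hölder ball of order $s_m>0$ and radius $M$;
- each coordinate of $\theta_0$ lies in the Hölder ball of order $s_\mu\ge0$ and radius $M$.

Order zero means bounded and measurable.

**Theorem 3.** Let $f$ satisfy Assumption 2 and put $\bar s=s_\mu+\kappa s_m$.

(a) If $\bar s>d/2$, some estimator has error $O_P(N^{-1/2})$ uniformly over $\mathcal H(s_m,s_\mu)$.

(b) If $\bar s<d/2$ and $s_\mu>0$, no such estimator exists. For all large $N$,
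$$\inf_{\check\beta}\sup_{P\in\mathcal H(s_m,s_\mu)}P\big(\|\check\beta-\beta^*\|\ge cN^{-2\bar s/(2\bar s+d)}\big)\ge1/5.$$

For Gaussian noise this is the classical condition on $s_\mu+s_m$. For logistic noise, the $\sqrt N$ rate is attainable in every dimension, for every $s_m>0$, with no smoothness of the outcome regression in the confounders. We do not settle the case $\bar s=d/2$ or claim that the exponent in (b) is attained.

## 5 Inference

Let $\hat V$ be the sample covariance matrix of the $N$ values of $G_{\hat w}$.

**Corollary 1.** Under the conditions of Theorem 2(a), the interval
$$\nu^\top\hat\beta\pm z_{1-\alpha/2}\,(\nu^\top\hat V\nu/N)^{1/2}$$
has coverage tending to $1-\alpha$. This holds uniformly over the laws in $\mathcal P_N$ for which $\operatorname{Var}(\nu^\top\psi)$ exceeds a fixed positive constant.

The interval requires only lower bounds on the two learning exponents, and it does not require a constant conditional variance. Since $\psi$ does not depend on the fits, cross-fitting over a fixed number of equal folds gives the same expansion on the full sample.

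## Appendix: Proofs

### A.1 Proofs of Proposition 1 and Lemma 1

*Proposition 1(a).* The equation $P_0+P_1\ell_1=0$ with $P_0\ne0$ forces $P_1\neq0$ and gives $f'/f=P_0/P_1$. Conversely, such a ratio has a nonzero numerator because $f$ is not constant. A ratio of affine functions with no real pole is affine, which gives the claim for $p=1$.

*(b).* Let $g_1,\dots,g_n$ be the components. They are linearly independent over the polynomials, because in any subset one of them dominates the others exponentially as $r\to\infty$. Also $g_a^{(i)}/g_a$ is a polynomial of degree $i$. Hence every $g_a$ solves any equation $\sum_i(-1)^iP_iy^{(i)}=0$ that $f$ solves. On an interval where its leading coefficient does not vanish, an equation with $n$ independent solutions has order at least $n$. Thus $\kappa\ge n$.

Conversely, divide the Wronskian of $(y,g_1,\dots,g_n)$ by $\prod_ag_a$. This gives an equation of order $n$ solved by $f$, with polynomial coefficients of degree at most $n(n+1)/2$. The coefficient of $y$ is the Wronskian of $g_1',\dots,g_n'$ divided by $\prod_ag_a$. It is nonzero because these functions are analytic and linearly independent.

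*(c).* The function $f_{\rm L}(r)=1/\{4\cosh^2(r/2)\}$ is meromorphic with infinitely many poles. At each pole, differentiation raises the order of the pole by one. In a nontrivial relation $\sum_iP_if_{\rm L}^{(i)}=0$, the last nonzero polynomial would therefore vanish at every pole, which is impossible. So all the functions $r^jf_{\rm L}^{(i)}(r)$ are linearly independent.

*(d).* Fix $p$ and $n$. By (c), there are points at which the square matrix of values of $r^jf_{\rm L}^{(i)}(r)$, $j\le p$, $i\le n$, is nonsingular. The corresponding determinant for the mixture is a polynomial in $a$ that is nonzero at $a=1$, so it has finitely many roots. Take the union over $p$ and $n$. ∎

*Lemma 1.* Let $\mathcal E$ be the span of $\mathcal N_n$ and the coordinates of $b$, and let $\Pi$ be the projection on $\mathcal E$. A weight is balanced of order $n$ exactly when $\Pi w=w_n$ coordinatewise.

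The span of the $\phi_j$ is dense in $L_2(f)$ and $\mathcal E$ is finite dimensional. Hence $\Pi$ maps $\operatorname{span}(\phi_1,\dots,\phi_{J_0})$ onto $\mathcal E$ for some $J_0$. Let $\Pi^-$ be a linear right inverse. If $u_J\in\mathcal W_J$ and $u_J\to w_n$, then $u_J+\Pi^-(w_n-\Pi u_J)$ is balanced and tends to $w_n$. Every balanced $w$ satisfies $\|w\|_f^2=\|w_n\|_f^2+\|w-w_n\|_f^2$, so $w_{n,J}\to w_n$ as well. ∎

### A.2 Two Deterministic Bounds

In this subsection we use only the following conditions, for some constant $C_0$. The functions $\hat m,\hat\theta$ are deterministic and bounded by $C_0$, and
$$\|\delta\|_{P,2k}\le C_0\epsilon_m,\quad\|\hat\theta-\theta_0\|_{P,2}\le C_0\epsilon_\mu,\quad\epsilon_m,\epsilon_\mu\le1,\quad\epsilon_\mu\epsilon_m^k\le N^{-1/2}. \tag{A.1}$$
Put $k'=\min(k,\kappa)$ and $\bar\rho=N^{-1/2}+\epsilon_\mu\epsilon_m^{k'}$. Fix $J$ large enough that $w^\circ=w_{k',J}$ exists.

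**Lemma 2.** For all $w\in\mathcal W_J$,
$$\|H_w(\delta)\|_{P,2}\le C\Big\{\sum_{i<k}\epsilon_m^i\|B_i(w)\|+\epsilon_m^k|w|\Big\}.$$
Moreover, $\epsilon_m^i\|B_i(w^\circ)\|\le C\epsilon_m^{k'}$ for all $i<k$.

*Proof.* The derivatives of $H_w$ of orders $1,\dots,k$ are bounded by $C|w|$. For $i<k$, Taylor's theorem gives
$$B_i(w)=\sum_{j=i}^{k-1}H_w^{(j)}(0)\frac{\mathbb E\delta^{j-i}}{(j-i)!}+O(\epsilon_m^{k-i}|w|).$$
With $\alpha_i=\epsilon_m^i\|H_w^{(i)}(0)\|$, this implies
$$\alpha_i\le\epsilon_m^i\|B_i(w)\|+C\sum_{i<j<k}\alpha_j+C\epsilon_m^k|w|.$$
Downward induction from $i=k-1$ bounds each $\alpha_i$ by the right side of the lemma. A second Taylor expansion gives $\|H_w(\delta)\|_{P,2}\le C\sum_{i<k}\alpha_i+C\epsilon_m^k|w|$, which proves the first claim.

For $w^\circ$, the derivatives at zero of order below $k'$ vanish. So $\|B_i(w^\circ)\|\le C\epsilon_m^{k'-i}$ for $i<k'$, while $\|B_i(w^\circ)\|\le C$ for $i\ge k'$. ∎

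Algorithm 1 uses the data only through the sample means of the entries of
$$(\phi\phi^\top)(R),\qquad(\phi b^\top)^{(i)}(R),\qquad\hat\theta(X),\qquad\hat m(X)^j\phi(R)\{Y-b(T)^\top\hat\theta(X)\}, \tag{A.2}$$
for $i<k$ and $j\le p$.

**Lemma 3.** Run Algorithm 1 with any estimates of the expectations of (A.2), the first being symmetric. Let $\xi/\sqrt N$ be their largest absolute error. Then
$$\|\hat\beta-\beta^*\|\le C\bar\rho\,(1+\xi)^2.$$

*Proof.* The matrix $\mathbb E(\phi\phi^\top)(\eta+u)$ is positive definite and continuous in $u$, and $\delta$ is bounded. So there is $c_1>0$ such that the estimated Gram matrix has eigenvalues in $[c,C]$ whenever $\xi\le c_1\sqrt N$. If $\xi>c_1\sqrt N$, the claim follows from $\|\hat\beta-\beta^*\|\le3M$.

Assume $\xi\le c_1\sqrt N$. We have $\|\hat B_i(w)-B_i(w)\|\le C\xi N^{-1/2}|w|$. Lemma 2 then gives
$$D(w^\circ)\le C\epsilon_\mu(\epsilon_m^{k'}+\xi N^{-1/2}). \tag{A.3}$$
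Comparing the objective (3.1) at $\hat w$ and at $w^\circ$ yields
$$|\hat w|+\sqrt N D(\hat w)\le C\sqrt N\,\bar\rho\,(1+\xi). \tag{A.4}$$
By (2.1), the Cauchy–Schwarz inequality and Lemma 2, every $w\in\mathcal W_J$ satisfies
$$\|\mathbb EG_w-\beta^*\|\le C\big\{D(w)+\epsilon_\mu(\xi N^{-1/2}+\epsilon_m^k)|w|\big\}. \tag{A.5}$$
The estimate of $\mathbb EG_w$ has error at most $C\xi N^{-1/2}(1+|w|)$. Take $w=\hat w$, and use (A.4) and $\epsilon_\mu\epsilon_m^k\le N^{-1/2}$. The final projection does not increase the error. ∎

### A.3 Upper Bounds in Theorems 1 and 2, and Corollary 1

The functions in (A.2) are bounded by $C(1+|\varepsilon|)$, because $\phi$ has compact support. By Rosenthal's inequality, every moment of $\xi$ is bounded uniformly over $\mathcal P_N$ and $N$. Since $\bar\rho\le2\rho_N$, Lemma 3 proves Theorem 1(a).

Now assume the conditions of Theorem 2, so that $k'=k$, and take any sequence of laws in $\mathcal P_N$. The sample Gram matrix converges in probability to $\mathbb E(\phi\phi^\top)(\eta)$. By (A.3), $ND(w^\circ)^2=o_P(1)$. By (A.4), $|\hat w|=O_P(1)$. Comparing objectives gives
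$$\|\hat w\|_f^2+ND(\hat w)^2\le\|w^\circ\|_f^2+o_P(1). \tag{A.6}$$

By the definition of $k$, $N\epsilon_\mu^2\epsilon_m^{2i}\to\infty$ for each $i<k$. Hence $\hat B_i(\hat w)=o_P(1)$. Also $\|\hat B_i(w)-H_w^{(i)}(0)\|\le C(\xi N^{-1/2}+\epsilon_m)|w|$, so $H_{\hat w}^{(i)}(0)=o_P(1)$ for $i<k$.

The map $w\mapsto(H_w^{(i)}(0))_{i<k}$ is a fixed affine map on a finite-dimensional space, with a nonempty zero set. Thus $\hat w$ is within $o_P(1)$ of a balanced weight $w'\in\mathcal W_J$. Since $\|w'\|_f^2=\|w^\circ\|_f^2+\|w'-w^\circ\|_f^2$, inequality (A.6) forces
$$|\hat w-w^\circ|=o_P(1),\qquad ND(\hat w)^2=o_P(1).$$

By (A.5), the bias at $\hat w$ is $o_P(N^{-1/2})$. Moreover,
$$\|(\mathbb P_N-\mathbb E)(G_w-G_{w^\circ})\|\le C\xi N^{-1/2}|w-w^\circ|\quad\text{for all }w,$$
and $\|G_{w^\circ}-\beta^*-\psi\|_{P,2}\le C(\epsilon_m+\epsilon_\mu)\to0$. The projection is inactive with probability tending to one. This proves Theorem 2(a).

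By Lemma 3, $\sqrt N(\hat\beta-\beta^*)$ has bounded fourth moments, and so does $\sqrt N\,\mathbb P_N\psi$. The expansion therefore holds in mean square. We have
$$\operatorname{Var}\psi\preceq\operatorname{Var}\theta_0+\sigma^2\,\mathbb E\big[S(m_0)\,\Omega_J\,S(m_0)^\top\big],\qquad\Omega_J=\mathbb E[w_{k,J}(\eta)w_{k,J}(\eta)^\top].$$
Lemma 1 gives $\Omega_J\to\Sigma_k^{-1}$. Also $\nu^\top V_k(P)\nu\ge c$, because $S(m_0)$ has a bounded inverse. So the upper limit in $N$ of the worst-case ratio in Theorem 2(b) is at most a number that tends to one as $J\to\infty$. A diagonal sequence $J_N$ gives the upper bound there.

Finally, the same estimates show that $\mathbb P_N\|G_{\hat w}-\beta^*-\psi\|^2=o_P(1)$. Since $\psi$ has bounded fourth moments, $\hat V-\operatorname{Var}\psi=o_P(1)$. Lyapunov's theorem proves Corollary 1. ∎

### A.4 Proof of Theorem 3(a)

Choose a finite $k\le\kappa$ with $s_\mu+ks_m>d/2$, and set $1/h=\lceil N^{1/(2s_\mu+2ks_m)}\rceil$. Partition $[0,1]^d$ into $K=h^{-d}$ cubes. Then $N/K$ grows at least as a positive power of $N$.

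*Population fits.* On each cube, use polynomials of degree at most $\lceil\max(s_m,s_\mu)\rceil$ in the rescaled covariate. Let $m_h(X)$ be the population least squares fit of $T$, and let $b(T)^\top\theta_h(X)$ be that of $Y$.

The two conditional Gram matrices have eigenvalues in $[c,C]$. This follows from the density bounds and from $c\mathbf I\preceq\mathbb E[b(T)b(T)^\top\mid X]\preceq C\mathbf I$. The maps $m_0\mapsto m_h$ and $\theta_0\mapsto\theta_h$ are therefore bounded in the supremum norm, and they reproduce polynomials. Comparison with Taylor polynomials gives
$$\|m_h-m_0\|_\infty\le Ch^{s_m},\qquad\|\theta_h-\theta_0\|_\infty\le Ch^{s_\mu}.$$
Thus (A.1) holds with $(\hat m,\hat\theta)=(m_h,\theta_h)$, $\epsilon_m=h^{s_m}$ and $\epsilon_\mu=h^{s_\mu}$, and $\bar\rho\le2N^{-1/2}$. These functions are unknown. By Lemma 3, however, it suffices to estimate each expectation in (A.2) with error $O_P(N^{-1/2})$. We use the generalized jackknife (Schucany et al., 1971).

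*A smooth representation.* Let $W$ collect the products of regressors and responses that enter the two sets of normal equations. Put $\omega_Q=\mathbb E[W\mid X\in Q]$ for each cube $Q$. Every conditional moment of $W$ is bounded.

The coefficients of $m_h$ and $\theta_h$ on $Q$ are a known smooth function of $\omega_Q$. The vector $\omega_Q$ lies in a fixed compact set on which the Gram matrices are invertible. Multiply this function by a smooth cutoff that equals one on that set and has compact support within the region of invertibility.

For $X\in Q$, a given entry of (A.2) then takes the form $F(O,\omega_Q)$, where $O=(Y,T,X)$ and $F$ is known. The function $F$ and each of its derivatives in $\omega$ are bounded by $C(1+|Y|)$. Hence $F_Q(\omega)=\mathbb E[F(O,\omega)\mid X\in Q]$ has bounded derivatives of every order.

*The estimate.* Fix a large integer $L$ and let $n=\lfloor N/(4MLK)\rfloor$. Split the sample in half. By Chernoff's bound, every cube contains at least $Ln$ observations from the first half, with probability tending to one. Given the cube labels, the observations in each cube are independent draws from its conditional law. We may thus analyze the estimate as though each cube had an infinite supply, independent across cubes.

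Let $\bar W_{Q,j}$ be the mean of $W$ over the first $jn$ of these observations. Choose $a_1,\dots,a_L$ with $\sum_ja_j=1$ and $\sum_ja_jj^{-l}=0$ for $1\le l<L$. The estimate is the average over the second half of
$$\sum_{j=1}^La_jF(O,\bar W_{Q(X),j}),$$
where $Q(X)$ is the cube containing $X$.

*Variance.* Given the first half, the variance is $O(1/N)$. The conditional mean is $\sum_QP(X\in Q)\sum_ja_jF_Q(\bar W_{Q,j})$. It is a sum of $K$ independent terms, each of variance $O(K^{-2}n^{-1})$, so its variance is also $O(1/N)$.

*Bias.* Expand $F_Q$ around $\omega_Q$ to order $2L-1$. The expected remainder is $O(n^{-L})$. Each central moment of $\bar W_{Q,j}$ is a polynomial in $1/(jn)$ with bounded coefficients and no constant term. Hence
$$\mathbb EF_Q(\bar W_{Q,j})=F_Q(\omega_Q)+\sum_{l=1}^{L-1}c_{Q,l}(jn)^{-l}+O(n^{-L}),$$
with $c_{Q,l}$ not depending on $j$. The weights $a_j$ cancel the middle sum. For large $L$, the remaining bias is $O(N^{-1/2})$. ∎

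### A.5 Lower Bounds in Theorems 1 and 3

The argument compares two mixtures, as in Robins et al. (2009) and Jin, Mackey and Syrgkanis (2025). Equation (2.3) supplies the cancellation.

*Preliminaries.* Suppose that $\epsilon_m$ and $\epsilon_\mu$ are bounded by a negative power of $N$. Write $\operatorname{poly}(r)$ for a bound of the form $C(1+|r|)^C$.

By Assumption 2, we can choose $\gamma>0$ so that, uniformly on the *window* $|r|\le N^\gamma$ and for $|u|\le\epsilon_m$,
$$f(r-u)/f(r)\to1,\qquad\epsilon_\mu\|b(r)\|\to0.$$
On the window we then have $|f^{(i)}(r-u)|\le\operatorname{poly}(r)f(r)$ for each $i$. When $|\delta|\le\epsilon_m$, the probability that $R$ leaves the window decays faster than every power of $N$.

Let $U$ be uniform on $[-1,1]$. For a large integer $L$, choose polynomials $q_0,\dots,q_L$ with $\mathbb E[q_i(U)U^j]=i!\,1(i=j)$ for $0\le i,j\le L$. For $0\le a\le\epsilon_m$, Taylor's theorem gives, on the window,
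$$\mathbb E[q_i(U)f(r-aU)]=f(r)\{a^i\ell_i(r)+O(a^{L+1}\operatorname{poly}(r))\}. \tag{A.7}$$

Suppose $m_0$ and $\theta_0$ are uniformly within $\epsilon_m$ and $\epsilon_\mu$ of the fits. Put $\Delta=b(T)^\top(\theta_0-\hat\theta)(X)$. When $R$ is in the window, let
$$Y=b(T)^\top\hat\theta(X)+\sigma e,\qquad P(e=\pm1\mid T,X)=(1\pm\Delta/\sigma)/2. \tag{A.8}$$
Otherwise let $Y=b(T)^\top\theta_0(X)$. Potential outcomes are generated from the same conditional laws using an independent uniform variable. Here $|\varepsilon|\le2\sigma$ and the conditional variance is at most $\sigma^2$, so Assumption 1 holds for large $N$.

*The hypotheses.* Let $\kappa<\infty$, with polynomials $P_0,\dots,P_\kappa$ as in (2.3). Let $X$ be uniform, and partition its support into $K=h^{-d}$ cubes. Let $\chi$ equal, on each cube, a rescaled copy of a fixed nonzero smooth bump with values in $[0,1]$ and support in the interior.

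Each cube has its own parameters $U\in[-1,1]$ and $Z_0,\dots,Z_\kappa\in\{\pm1\}$. On that cube, set
$$m_0(x)=\hat m(x)+\epsilon_mU\chi(x),\qquad b(t)^\top(\theta_0-\hat\theta)(x)=c_1\epsilon_\mu\sum_{i=0}^\kappa Z_i\,\chi(x)^{\kappa+1-i}P_i(t-\hat m(x)). \tag{A.9}$$
The constant $c_1$ is chosen so that $\|\theta_0-\hat\theta\|_\infty\le\epsilon_\mu$.

**Lemma 4.** Put $\lambda=\epsilon_\mu\epsilon_m^\kappa$. Suppose that $K\ge N^{1+c}$ for some $c>0$, that $K\ge N^2\lambda^2$, and that $K\lambda^2\to\infty$. There is $c'>0$ such that, for large $N$, every estimator has error at least $c'\lambda$ with probability at least $1/5$ under one of the laws (A.8)–(A.9).

*Proof.* Define two priors under which the cubes are independent. Relative to a uniform $U$ and independent fair signs $Z_i$, the parameters of a cube have density
$$1\pm c_0\sum_{i=0}^\kappa\epsilon_m^{\kappa-i}q_i(U)Z_i,$$
where $c_0>0$ is small.

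*Separation.* The prior mean of $Z_i$ is $\pm c_0\epsilon_m^\kappa1(i=0)$. So the prior mean of the polynomial $b(t)^\top(\beta^*-\int\hat\theta)$ is
$$\pm c_0c_1\lambda\int\chi(x)^{\kappa+1}P_0(t-\hat m(x))\,dx.$$
Its leading coefficient is a fixed nonzero multiple of $\pm\lambda$. The prior variance of each coordinate of $\beta^*$ is $O(1/K)=o(\lambda^2)$.

*Closeness.* Condition on all the covariates, so that both mixtures factor over the cubes. Consider a cube with $n\le L$ observations, and let $\chi_j,\Delta_j$ be the values at the $j$-th one. On the window, the two densities of $(r_j,e_j)_{j\le n}$ are at least $c\prod_jf(r_j)$. Their difference is
$$2c_0\sum_{i=0}^\kappa\epsilon_m^{\kappa-i}\ \mathbb E\Big[q_i(U)\prod_jf(r_j-\epsilon_mU\chi_j)\Big]\ \mathbb E\Big[Z_i\prod_j\frac{1+e_j\Delta_j/\sigma}2\Big], \tag{A.10}$$
with expectations under the reference law.

The first expectation is $O(\epsilon_m^i)\prod_j\operatorname{poly}(r_j)f(r_j)$, because $q_i$ annihilates the Taylor terms of degree below $i$. The second is $O(\epsilon_\mu)\prod_j\operatorname{poly}(r_j)$, because $Z_i$ has mean zero. So the window contributes at most $Cc_0^2\lambda^2$ to the squared Hellinger distance, with $C$ independent of $c_0$.

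For $n=1$, the second expectation equals $c_1\epsilon_\mu e\chi^{\kappa+1-i}P_i(r)/(2\sigma)$. By (A.7), the difference (A.10) becomes
$$\frac{c_0c_1}{\sigma}\,\lambda\, e\,\chi^{\kappa+1}f(r)\sum_{i=0}^\kappa P_i(r)\ell_i(r)+O(\epsilon_m^{L+1}\operatorname{poly}(r))f(r).$$
The main term is zero by (2.3). Such a cube therefore contributes $O(\epsilon_m^{2L})$.

The expected number of cubes with at least two observations is at most $N^2/K$. The expected number with more than $L$ is at most $N^{L+1}/K^L$. Observations outside the window contribute $o(1)$ in total. By subadditivity, the squared Hellinger distance between the two mixtures is at most
$$CN\epsilon_m^{2L}+Cc_0^2\lambda^2N^2/K+2N^{L+1}/K^L+o(1).$$
Choose $L$ large and then $c_0$ small. The bound is then below $1/4$, so the total variation distance is at most $1/2$. Every test between the mixtures thus has an error probability of at least $1/4$ under one of them. Combined with the separation, this proves the lemma. ∎

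*Proof of Theorem 1(b).* If $\zeta_\mu+\kappa\zeta_m<1/2$, apply Lemma 4 with $K\ge N^2$. Otherwise take $X$ uniform and $m_0=\hat m$, shift the intercept of $\hat\theta$ by $\pm cN^{-1/2}$, and use (A.8) for all values of $R$. The two product laws have squared Hellinger distance $O(c^2)$, which gives the rate $N^{-1/2}$. ∎

*Proof of Theorem 3(b).* Take $\hat m=0$, $\hat\theta=0$ and $1/h=\lceil N^{2/(2\bar s+d)}\rceil$. Let $\epsilon_m=ch^{s_m}$ and $\epsilon_\mu=ch^{s_\mu}$. For small $c\le1$, the functions in (A.9) lie in the Hölder balls. The choice of $h$ gives $K\ge N^2\lambda^2$. The other two conditions of Lemma 4 follow from $\bar s<d/2$. ∎

### A.6 Lower Bound in Theorem 2(b)

Write $w_k=\sum_{i<k}\ell_iA_ib$ for constant matrices $A_i$, with $A_0=\Sigma_k^{-1}$. Define
$$z(x)=S(\hat m(x))^\top\nu,\qquad a(x)=\nu^\top\Big\{\hat\theta(x)-\int\hat\theta\Big\},\qquad v_N=\int a^2+\sigma^2\int z^\top\Sigma_k^{-1}z.$$
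The integrals are over $[0,1]^d$, and $c\le v_N\le C$.

*A least favorable family.* Let $|\tau|\le\tau_N=N^{-1/2}\log N$, and give $X$ the density $1+\tau a(x)$. Partition its support into $K$ equal cubes, each with an independent uniform parameter $U$. On each cube, set
$$m_0=\hat m+\epsilon_mU,\qquad\theta_0=\hat\theta+\tau\sigma^2S(\hat m)\sum_{i<k}\epsilon_m^{-i}q_i(U)A_i^\top z,$$
with $L\ge k$. Generate $Y$ as in Section A.5.

Since $\zeta_\mu+(k-1)\zeta_m<1/2$, we have $\tau_N\epsilon_m^{-(k-1)}=o(\epsilon_\mu)$. All these laws therefore belong to $\mathcal P_N$ for large $N$. They satisfy $\nu^\top V_k(P)\nu=v_N+o(1)$ uniformly.

Given $\tau$, the target $\nu^\top\beta^*$ has prior variance $O(1/K)$ and prior mean
$$\vartheta(\tau)=\int\{\nu^\top\hat\theta+\tau\sigma^2z^\top\Sigma_k^{-1}z\}(1+\tau a).$$
In particular, $\vartheta'(\tau)=v_N+O(\tau_N)$.

*Reduction to independent sampling.* We may assume that the estimator of $\nu^\top\beta^*$ is bounded by $M\|\nu\|$. Two observations share a cube with probability $O(N^2/K)$. Let $K\to\infty$ with $N$ fixed. The mixture converges in total variation, uniformly in $\tau$, to the model in which each observation has its own hidden $U$. The target converges in mean square to $\vartheta(\tau)$.

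Outside the window, replace $Y$ by $b(T)^\top\hat\theta(X)+\sigma e$ with a fair sign $e$. This changes every risk by $o(1/N)$. One observation $(x,r,e)$ now has density
$$\{1+\tau a(x)\}\cdot\tfrac12\{\bar f(r)+\tau\sigma e\,g(r,x)\},\qquad\bar f(r)=\mathbb Ef(r-\epsilon_mU).$$
Here $g=0$ outside the window. Inside it, (A.7) gives
$$g(r,x)=\sum_{i<k}\epsilon_m^{-i}\,\mathbb E[q_i(U)f(r-\epsilon_mU)]\,z(x)^\top A_ib(r)=f(r)\{z(x)^\top w_k(r)+O(\epsilon_m\operatorname{poly}(r))\}.$$

*The information bound.* On the window, $\bar f/f\to1$ uniformly. Also $|\tau g|=o(\bar f)$ uniformly, because $\Delta\to0$ uniformly there. The covariate score and the conditional score are orthogonal. So the Fisher information of one observation is, uniformly in $\tau$,
$$I(\tau)=\{1+o(1)\}\Big\{\int a^2+\sigma^2\iint\frac{g^2}{f}\,dr\,dx\Big\}=v_N+o(1).$$

Give $\tau$ the prior density $\tau_N^{-1}\cos^2\{\pi\tau/(2\tau_N)\}$ on $[-\tau_N,\tau_N]$. Its Fisher information is $\pi^2/\tau_N^2=o(N)$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk for $\vartheta(\tau)$ from below by
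$$\frac{\{\mathbb E\vartheta'(\tau)\}^2}{N\,\mathbb EI(\tau)+\pi^2/\tau_N^2}=\frac{v_N+o(1)}N.$$
The largest risk over the laws constructed above is at least this Bayes risk, up to $o(1/N)$. Multiplying by $N$ and dividing by $\nu^\top V_k(P)\nu=v_N+o(1)$ completes the proof. ∎
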